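# Computing Cross-Domain Bellman Consistency: A Tight Square-Root Approximation Threshold for State Mappings

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen et al. (2026) measure the transferability of a source critic by the smallest Bellman error $\delta$ that it attains in the target domain under a state mapping and an action mapping. To obtain their guarantee at level $\delta$, a method must find such mappings. We determine how close polynomial time can come, for finite domains with an exploratory initial distribution $\mu$. Let $H=1/(1-\gamma)$, and let $\kappa_0\ge2$ bound the mismatch $\|d^\pi/\mu\|_\infty$.

(i) For fixed $\gamma$ and $\kappa_0$, no polynomial-time algorithm approximates $\delta$ within a factor below $c\sqrt{H\kappa_0}$ unless P = NP, where $c>0$ is an absolute constant. This holds with one action, a known target model and a fixed optimal source critic.

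(ii) Given the target model and an action mapping, a polynomial-time algorithm finds a state mapping whose error is within $O(\sqrt{H\kappa_0})$ of the best.

The threshold is therefore $\Theta(\sqrt{H\kappa_0})$ when the action mapping is given or the number of target actions is bounded. Without such a restriction, no finite ratio is possible unless P = NP. These results concern the Bellman error of a mapping, and not the return of a policy.

## 1 Introduction

Cross-domain reinforcement learning (CDRL) reuses a model trained in one environment in another environment with different states and actions. Chen et al. (2026) transfer a critic $Q_{\rm src}$ through mappings $\phi$ and $\psi$ from target states and actions to source states and actions. They call the critic $\delta$-Bellman-consistent if *some* pair of mappings gives it an average absolute Bellman error of at most $\delta$ in the target. This number controls the transfer term in their bound for Direct Q Transfer (DQT). The error of the mappings actually found sets the weight of the source critic in their hybrid method, $Q$Avatar.

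Two obstacles separate the existence of good mappings from their use. (i) *The choice is discrete*: every target state selects one row of the source table. (ii) *The choices are coupled*: the Bellman error at a state depends on the rows selected at its successors. Matching each state to the row nearest its true values ignores this coupling, and guarantees a ratio of $2H\kappa$, where $\kappa=\|d^\pi/\mu\|_\infty$ (Section 4.2). This raises the following question:

> *How much of the transferability of a source critic can an efficient choice of mappings recover?*

For state mappings we answer it up to an absolute constant. A mapping can have small Bellman error while being far from the true values, as long as its value errors form a martingale along trajectories. Over $N$ steps, such a martingale can move a total distance of order $N$ and end only $\sqrt N$ from its start. We show that exploiting this cancellation is NP-hard, and that polynomial time loses nothing more.

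Our contributions are as follows. 1) We prove NP-hardness of approximation within $c\sqrt{H\kappa_0}$, for fixed $\gamma$ and a fixed bound $\kappa_0\ge2$ on $\kappa$. 2) We give a matching algorithm, with no logarithmic loss, for a known target model and a given action mapping. Its ratio is also $O(\sqrt{H\ln(e/\mu_{\min})})$. The exponent of this logarithm is optimal unless NP has quasi-polynomial algorithms. 3) We show that with many actions and an unknown action mapping, even deciding whether $\delta=0$ is NP-hard.

## 2 Related Work

**Inter-domain mappings.** Mappings have been learned from dynamics alignment (Zhang et al., 2021), from a Bellman loss (Chen et al., 2026), and under a linear relation between features (Mahajan et al., 2026). Li and Zhang (2026) prove a minimax lower bound for adapting a pretrained Q function through interaction. Our lower bound is computational and holds when the target is fully known.

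**Complexity of Bellman residual minimization.** The closest result we know is by Petrik and Zilberstein (2010). They prove that minimizing the sup-norm residual of the Bellman *optimality* operator over linear value functions is NP-hard. For a fixed policy that problem is convex, whereas ours stays hard. Even-Dar and Mansour (2003) prove NP-hardness and give a bicriteria approximation for finding a smallest approximately equivalent MDP. Statistical approximation guarantees are known for linear value estimation (Amortila et al., 2023) and for selection from an explicit list of critics (van der Laan et al., 2026). Here the list is implicit and exponentially long. We know of no earlier approximation threshold for the cross-domain Bellman error.

**Techniques.** With one action, our problem resembles a closest vector problem for the matrix $I-\gamma P$; see Arora et al. (1997) for general matrices. Our algorithm draws on four known ideas:

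- exact optimization over ordered labels (Ishikawa, 2003);
- moves in which each node may keep its current label (Boykov et al., 2001);
- $h$-transforms and reduced functions from potential theory (Doob, 1984);
- the square-root bound on the variation of a bounded martingale (Mertens and Zamir, 1977).

## 3 Preliminaries

The target is a finite MDP $(\mathcal S,\mathcal A,P,r,\gamma,\mu)$ with $r\in[0,1]$ and $\gamma\in(0,1)$. As in Chen et al. (2026), $\mu$ is an initial distribution over state-action pairs, and we make their exploration assumption throughout.

**Assumption 1.** $\mu_{\min}:=\min_{s,a}\mu(s,a)>0$.

For a target policy $\pi$, let $Q^\pi$ be its Q function and let $d^\pi(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr(s_t=s,a_t=a)$. Set
$$H=\frac1{1-\gamma},\qquad \kappa=\Big\|\frac{d^\pi}{\mu}\Big\|_\infty,\qquad L=H\min\Big\{\kappa,\ 2+\ln\frac1{\mu_{\min}}\Big\}.$$

**Definition 1 (Cross-domain Bellman error; Chen et al., 2026).** For a table $Q_{\rm src}$ and mappings $\phi:\mathcal S\to\mathcal S_{\rm src}$ and $\psi:\mathcal A\to\mathcal A_{\rm src}$, let
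$$\mathcal E(\phi,\psi)=\mathbb E_{(s,a)\sim d^\pi}\Big|Q_{\rm src}(\phi(s),\psi(a))-r(s,a)-\gamma\,\mathbb E_{s'\sim P(\cdot|s,a),\,a'\sim\pi(\cdot|s')}Q_{\rm src}(\phi(s'),\psi(a'))\Big|.$$
We write $\delta_\psi=\min_\phi\mathcal E(\phi,\psi)$ and $\delta=\min_\psi\delta_\psi$.

**Problem Statement.** The input consists of the target MDP, $\pi$ and $Q_{\rm src}$, all given as rational tables. An algorithm has *ratio* $R$ if it returns mappings with error at most $R\delta$, or at most $R\delta_\psi$ when $\psi$ is given.

**Cited results.** We use the following two theorems.

- *PCP theorem* (Arora and Safra, 1998; Arora et al., 1998). There is a rational $\eta\in(0,1)$ for which the following problem is NP-hard. Given a formula with three literals per clause, decide whether it is satisfiable or every assignment falsifies at least an $\eta$ fraction of its clauses.
- *Submodular minimization* (Grötschel et al., 1981; Schrijver, 2000, Section 6). Let $J$ be defined on a product of finite chains and satisfy $J(\ell\vee\ell')+J(\ell\wedge\ell')\le J(\ell)+J(\ell')$. If $J$ can be evaluated in polynomial time, it can be minimized in polynomial time. The product is treated as a ring family on the elements of the chains.

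**Notation.** Measures are row vectors and functions are column vectors, so $mX=\sum_sm(s)X(s)$. Inequalities between vectors are pointwise. We write $P_{s,a}X=\sum_{s'}P(s'|s,a)X(s')$.

## 4 Methodology

We first state the lower bound, then describe the algorithm that matches it, and finally treat unknown action mappings. The proofs are in Appendix B.

### 4.1 A Lower Bound for Efficient Mapping Rules

**Proposition 1 (Hardness).** *There is an absolute constant $c>0$ with the following property. Fix a rational $\gamma\in(0,1)$ and $\kappa_0\ge2$ with $H\kappa_0\ge3$. Then there is $\delta_1>0$ such that it is NP-hard to distinguish*
$$\delta\le\frac{\delta_1}{c\sqrt{H\kappa_0}}\qquad\text{from}\qquad\delta\ge\delta_1$$
*on instances with $\kappa\le\kappa_0$ and one action in each domain. The source critic is the optimal Q function of a source MDP that depends only on $\gamma$ and $\kappa_0$. For $\kappa_0=2$ and $\gamma\ge1/2$, one can take $\delta_1=\Omega(H^{-3})$.*

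The target in the reduction has $N\approx H\kappa_0/2$ stages, and each stage tests a random clause of a formula. A satisfying assignment yields value errors that form a martingale. This mapping has Bellman error only at the end, of order $\sqrt N$ in the units of the construction. If the formula is far from satisfiable, every mapping pays a constant at each stage.

When $\kappa$ is unrestricted, no constant ratio is possible even for a fixed $\gamma$. The next corollary makes this quantitative.

**Corollary 1.** *Fix a rational $\gamma\in(0,1)$ and $\varepsilon\in(0,1/2)$. Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\operatorname{polylog}n})$, no polynomial-time algorithm has ratio $O\big((\ln(e/\mu_{\min}))^{1/2-\varepsilon}\big)$, even with one action.*

### 4.2 The Keep-or-Replace Algorithm

Fix $\psi$. For a source state $y$, define the value errors
$$e_y(s,a)=Q_{\rm src}(y,\psi(a))-Q^\pi(s,a),\qquad v_y(s)=\sum_a\pi(a|s)e_y(s,a).$$
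Write $e_\phi(s,a)=e_{\phi(s)}(s,a)$ and $v_\phi(s)=v_{\phi(s)}(s)$. By the Bellman equation for $Q^\pi$, we have $\mathcal E(\phi,\psi)=\mathbb E_{d^\pi}\epsilon_\phi$, where
$$\epsilon_\phi(s,a)=|e_\phi(s,a)-\gamma P_{s,a}v_\phi|.$$

The triangle inequality gives $\mathcal E(\phi,\psi)\le2\,\mathbb E_{d^\pi}|e_\phi|$. Unrolling the Bellman equation gives $\mathbb E_\mu|e_\phi|\le H\mathcal E(\phi,\psi)$. Hence minimizing $\mathbb E_{d^\pi}|e_\phi|$ state by state has ratio at most $2H\kappa$. Our algorithm reaches the square root of this ratio with three components.

**A potential for the current mapping.** Let $\mathcal S_+$ be the set of states that are successors of some state-action pair. On $\mathcal S_+$, define
$$K(s,s')=\gamma\sum_a\pi(a|s)P(s'|s,a),\qquad G=\sum_{t\ge0}K^t,$$
$$m=\gamma\sum_{s,a}\mu(s,a)P(\cdot|s,a),\qquad\lambda=mG.$$
Then $\lambda>0$ on $\mathcal S_+$. With $\lambda=0$ elsewhere, $Hd^\pi(s,a)=\mu(s,a)+\lambda(s)\pi(a|s)$. Let $q$ be the least positive integer with $\lambda G\le q^2\lambda$. Define
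$$u_s(y)=\sum_a\mu(s,a)|e_y(s,a)|,\qquad\bar\epsilon_\phi(s)=\sum_a\pi(a|s)\epsilon_\phi(s,a),$$
$$b_s(\phi)=u_s(\phi(s))+\lambda(s)\bar\epsilon_\phi(s),\qquad b(\phi)=\sum_{s\in\mathcal S_+}b_s(\phi).$$
The value $b(\phi)$ depends only on the restriction of $\phi$ to $\mathcal S_+$. From now on, vectors and unqualified sums over states range over $\mathcal S_+$.

Call $X$ *excessive* if $X\ge0$ and $KX\le X$. Let $W_\phi$ solve the linear program $\min\{mW:W\ge|v_\phi|,\ W\ge KW\}$. The potential is
$$\Phi(\phi)=b(\phi)+q\,mW_\phi.$$

**A local scale for the errors.** Suppose $\Phi:=\Phi(\phi)>0$. Put $\beta_\phi(s)=b_s(\phi)/\lambda(s)$ and
$$Z=qW_\phi+G\beta_\phi+\Phi\mathbf 1.$$
This function is positive and excessive. Since $m\mathbf 1=\gamma$, it satisfies
$$mZ\le2\Phi,\qquad|v_\phi|\le Z/q,\qquad(I-K)Z\ge\beta_\phi.\tag{1}$$
For $B\subseteq\mathcal S_+$, let $Z_B$ be the unique solution of $Z_B=Z$ on $B$ and $Z_B=KZ_B$ off $B$.

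**A submodular move.** Set $\tau=1/(8q)$. Each state receives one of two kinds of label:

- a source state $y$ with $|v_y(s)|\le\tau Z(s)$, which has *position* $g_s(y)=v_y(s)/Z(s)$;
- the symbol $\top$, meaning "keep $\phi(s)$", which has position $g_s(\top)=10\tau$.

For a labeling $\ell$, let $B(\ell)=\{s:\ell_s=\top\}$, and let $\phi_\ell$ be the resulting mapping. Define $U_s(\top)=0$ and
$$U_s(y)=u_s(y)+\lambda(s)\sum_a\pi(a|s)\big|e_y(s,a)-\gamma g_s(y)P_{s,a}Z\big|.$$
With edge weights $\omega(s,s')=\lambda(s)K(s,s')Z(s')$, the move minimizes
$$J(\ell)=\sum_sU_s(\ell_s)+\sum_{s,s'}\omega(s,s')\,\big|g_s(\ell_s)-g_{s'}(\ell_{s'})\big|+2\,mZ_{B(\ell)}.\tag{2}$$

**Algorithm 1 (Keep-or-Replace).**

1. For $s\notin\mathcal S_+$, let $\phi(s)$ minimize $u_s$. Choose the remaining values arbitrarily.
2. If $\Phi(\phi)=0$, return $\phi$.
3. Form $Z$ and compute a minimizer $\ell$ of (2).
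4. If $\Phi(\phi_\ell)\le\frac34\Phi(\phi)$, set $\phi\leftarrow\phi_\ell$ and go to step 2. Otherwise return $\phi$.

### 4.3 Theoretical Justification

**Proposition 2 (Matching algorithm).** *Given the target model, $\pi$, $Q_{\rm src}$ and $\psi$, Algorithm 1 runs in deterministic polynomial time and returns $\phi$ with*
$$\mathcal E(\phi,\psi)\le12000\,\sqrt L\;\delta_\psi .$$
*Running it for every $\psi$ gives the same ratio against $\delta$, and multiplies the running time by $|\mathcal A_{\rm src}|^{|\mathcal A|}$.*

We have not optimized the constant. The enumeration of $\psi$ cannot be replaced by a general polynomial-time procedure.

**Proposition 3 (Unknown action mapping).** *Fix a rational $\gamma\in(0,1)$. When the action spaces are part of the input, deciding whether $\delta=0$ is NP-hard, even if $\kappa=1$ and $Q_{\rm src}$ is an optimal Q function. Hence no polynomial-time algorithm has a finite ratio unless $\mathrm P=\mathrm{NP}$.*

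**Key implications.** (1) Suppose $\psi$ is given or $|\mathcal A|$ is bounded. Unless P = NP, the best polynomial-time ratio on instances with discount $\gamma$ and $\kappa\le\kappa_0$ is $\Theta(\sqrt{H\kappa_0})$ for $\kappa_0\ge2$, with absolute constants.

(2) The lower bound does not depend on the training loss. The reduction can simulate target samples and evaluate $\mathcal E$ exactly. Unless NP = RP, it therefore also applies to randomized polynomial-time learners that succeed with probability $2/3$.

(3) The cross-domain error in the bounds for DQT and $Q$Avatar is that of the mappings found. Under the same complexity assumptions, any polynomial-time implementation sometimes reports an error $\Omega(\sqrt{H\kappa_0})$ times larger than $\delta$. A large observed error thus need not mean that the source critic is far from Bellman-consistent.

## 5 Concluding Remarks

We have located the approximation threshold for the state mapping in cross-domain Bellman consistency. The results have three limitations. First, the hard instances of Proposition 1 have one action, so they bound the Bellman error and not the return. Second, Algorithm 1 uses the target model, from which $Q^\pi$ could be computed directly. Its role is to show that the lower bound is tight, and it is not a method for saving samples. Third, we allow arbitrary mappings between finite sets, and restricted classes of mappings may have different thresholds.

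## References

- P. Amortila, N. Jiang, C. Szepesvári. The optimal approximation factors in misspecified off-policy value function estimation. ICML, 2023.
- S. Arora, L. Babai, J. Stern, Z. Sweedyk. The hardness of approximate optima in lattices, codes, and systems of linear equations. JCSS, 1997.
- S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. JACM, 1998.
- S. Arora, S. Safra. Probabilistic checking of proofs: a new characterization of NP. JACM, 1998.
- Y. Boykov, O. Veksler, R. Zabih. Fast approximate energy minimization via graph cuts. IEEE TPAMI, 2001.
- M.-H. Chen, K.-C. Pan, Y.-D. Huang, X. Liu, P.-C. Hsieh. Cross-domain policy optimization via Bellman consistency and hybrid critics. ICLR, 2026. arXiv:2603.12087.
- J. L. Doob. *Classical Potential Theory and Its Probabilistic Counterpart.* Springer, 1984.
- E. Even-Dar, Y. Mansour. Approximate equivalence of Markov decision processes. COLT, 2003.
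- M. Grötschel, L. Lovász, A. Schrijver. The ellipsoid method and its consequences in combinatorial optimization. Combinatorica, 1981.
- H. Ishikawa. Exact optimization for Markov random fields with convex priors. IEEE TPAMI, 2003.
- S. Li, W. Zhang. Provably efficient offline-to-online value adaptation with general function approximation. arXiv:2604.13966, 2026.
- M. Mahajan, A. Pacchiano, X. Zhang. Learning to undo: transfer reinforcement learning under state space transformations. arXiv:2611.23081, 2026.
- J.-F. Mertens, S. Zamir. The maximal variation of a bounded martingale. Israel J. Math., 1977.
- M. Petrik, S. Zilberstein. Global optimization for value function approximation. arXiv:1006.2743, 2010.
- A. Schrijver. A combinatorial algorithm minimizing submodular functions in strongly polynomial time. JCTB, 2000.
- L. van der Laan, V. Syrgkanis, N. Kallus. Model selection for off-policy evaluation via Bellman tournaments. arXiv:2610.35748, 2026.
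- Q. Zhang, T. Xiao, A. A. Efros, L. Pinto, X. Wang. Learning cross-domain correspondence for control with dynamics cycle-consistency. ICLR, 2021.

# Appendices

## A Supporting Lemmas

Sums and pointwise minima of excessive functions are excessive. An excessive $X$ equals $G\chi$ with $\chi=(I-K)X\ge0$. Since $\lambda(I-K)=m$ and $\lambda G\le q^2\lambda$,
$$mX=\lambda\chi,\qquad\lambda X\le q^2\,mX.\tag{3}$$

**Lemma 1 (Objective and time scale).** *Let $b^\circ(\phi)=\sum_{s\notin\mathcal S_+}u_s(\phi(s))$. Then*
$$\tfrac12\big(b(\phi)+b^\circ(\phi)\big)\le H\mathcal E(\phi,\psi)\le2\big(b(\phi)+b^\circ(\phi)\big),\qquad q\le2\sqrt L.$$

*Proof.* We have $|(I-K)v_\phi|\le\bar\epsilon_\phi$. Hence $|v_\phi|\le G\bar\epsilon_\phi$ and $m|v_\phi|\le\lambda\bar\epsilon_\phi$. By the triangle inequality,
$$\Big|\mathbb E_\mu\epsilon_\phi-\sum_{s\in\mathcal S}u_s(\phi(s))\Big|\le m|v_\phi|\le\lambda\bar\epsilon_\phi.$$
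The first claim follows from $H\mathcal E=\mathbb E_\mu\epsilon_\phi+\lambda\bar\epsilon_\phi$.

For the second claim, it suffices to prove $\lambda G\le L\lambda$, because $L\ge1$. First,
$$\lambda=m+\lambda K=\gamma\sum_{s,a}Hd^\pi(s,a)P(\cdot|s,a)\le H\kappa\,m,$$
so $\lambda G\le H\kappa\lambda$. Next, $\lambda K\le\lambda$ gives $\lambda K^t\le\lambda$. Also,
$$mK^t=\gamma^{t+1}\Pr(s_{t+1}=\cdot)\le\gamma^{t+1}\sum_{s,a}P(\cdot|s,a)\le\gamma^tm/\mu_{\min}.$$
Multiplying by $G$ gives $\lambda K^t\le(\gamma^t/\mu_{\min})\lambda$. Splitting the sum at $t=\lceil H\ln(1/\mu_{\min})\rceil$, we obtain
$$\lambda G\le\lambda\sum_{t\ge0}\min\{1,\gamma^t/\mu_{\min}\}\le H\big(2+\ln(1/\mu_{\min})\big)\lambda.\qquad\square$$

In Lemmas 2–5, $\phi$ is the current mapping, $\Phi=\Phi(\phi)>0$, and $Z$, $\omega$, $\tau$ and $J$ are as in Section 4.2.

**Lemma 2 (Reduced functions).**

(a) *The set function $B\mapsto mZ_B$ is submodular.*

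(b) *$Z_B$ is excessive, and $mZ_B\ge\sum_{s\in B}b_s(\phi)$.*

(c) *If $X$ is excessive and $X\ge Z$ on $B$, then $X\ge Z_B$.*

*Proof.* Let $\zeta=(I-K)Z\ge0$, and let $(s_t)$ be the state chain under $\pi$. Then
$$Z_B(s)=\mathbb E\Big[\sum_{t\ge0}\gamma^t\zeta(s_t)\,\mathbf 1\big\{B\cap\{s_0,\dots,s_t\}\ne\emptyset\big\}\ \Big|\ s_0=s\Big],$$
because the right side satisfies the equations that define $Z_B$. Each indicator is submodular in $B$, which proves (a).

The formula also gives $G(\zeta\mathbf 1_B)\le Z_B\le Z$. On $B$ we have $KZ_B\le KZ\le Z=Z_B$, so $Z_B$ is excessive. By (1), $mZ_B\ge\sum_{s\in B}\lambda(s)\zeta(s)\ge\sum_{s\in B}b_s(\phi)$. This proves (b).

For (c), put $f=Z_B-X$. Then $f\le0$ on $B$ and $f\le Kf$ off $B$. Thus $\max f_+\le\gamma\max f_+$, so $f\le0$. $\square$

**Lemma 3 (Truncated variation).** *Let $X$ be excessive, $\xi=X/Z$ and $\hat\xi=\min\{\xi,\tau\}$. Then*
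$$\sum_{s,s'}\omega(s,s')\,|\hat\xi(s)-\hat\xi(s')|\le\sqrt{q\,\Phi\,(mX)/2},\tag{4}$$
$$\sum_{s:\,\xi(s)\le\tau}\ \sum_{s'}\omega(s,s')\,(\xi(s')-\tau)_+\le mX.\tag{5}$$

*Proof.* The function $\hat X=Z\hat\xi=\min\{X,\tau Z\}$ is excessive. Let $\chi=(I-K)\hat X\ge0$. By (3), $\lambda\chi=m\hat X\le mX$. Using $KZ\le Z$ and $K\hat X=Z\hat\xi-\chi$, we have at each $s$
$$\sum_{s'}K(s,s')Z(s')\big(\hat\xi(s')-\hat\xi(s)\big)^2=K(Z\hat\xi^2)-2\hat\xi\,K\hat X+\hat\xi^2KZ\le K(Z\hat\xi^2)-Z\hat\xi^2+2\tau\chi.$$
Sum against $\lambda$ and use $\lambda(K-I)=-m\le0$. This gives
$$\sum_{s,s'}\omega(s,s')\big(\hat\xi(s)-\hat\xi(s')\big)^2\le2\tau\,mX.$$
By (3) and (1), the total weight is $\lambda KZ\le\lambda Z\le2q^2\Phi$. Cauchy–Schwarz and $\tau=1/(8q)$ now yield (4).

If $\xi(s)\le\tau$, then $X(s)=\hat X(s)$. Therefore
$$\sum_{s'}K(s,s')Z(s')(\xi(s')-\tau)_+=(KX-K\hat X)(s)\le\hat X(s)-K\hat X(s)=\chi(s).$$
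Summing against $\lambda$ gives (5). $\square$

**Lemma 4 (The move controls the potential).** *Every labeling satisfies $\Phi(\phi_\ell)\le J(\ell)+\Phi/4$.*

*Proof.* Write $B=B(\ell)$, $g(s)=g_s(\ell_s)$, $h=v_{\phi_\ell}/Z$ and $h_0=v_\phi/Z$. By (1), $|h_0|\le8\tau$. Off $B$ we have $h=g\in[-\tau,\tau]$. On $B$ we have $h=h_0$ and $g=10\tau$.

Let $s\notin B$. Then $|g(s)-h(s')|\le|g(s)-g(s')|$ for every $s'$. Indeed, equality holds if $s'\notin B$, and otherwise $9\tau$ lies between the two sides. Now write
$$e_{\ell_s}(s,a)-\gamma P_{s,a}(Zh)=\big[e_{\ell_s}(s,a)-\gamma g(s)P_{s,a}Z\big]+\gamma P_{s,a}\big(Z\,(g(s)-h)\big).$$
It follows that
$$b_s(\phi_\ell)\le U_s(\ell_s)+\sum_{s'}\omega(s,s')|g(s)-g(s')|.$$

Let $s\in B$. The row selected at $s$ is unchanged, so
$$b_s(\phi_\ell)\le b_s(\phi)+\sum_{s'}\omega(s,s')|h(s')-h_0(s')|.$$
The difference $|h(s')-h_0(s')|$ vanishes on $B$. Off $B$ it is at most $9\tau\le|g(s)-g(s')|$.

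Summing over $s$ and applying Lemma 2(b) gives $b(\phi_\ell)\le J(\ell)-mZ_B$. Finally, the excessive function $\tau Z+Z_B/q$ dominates $|v_{\phi_\ell}|$. Hence
$$q\,mW_{\phi_\ell}\le mZ/8+mZ_B\le\Phi/4+mZ_B.$$
Adding the two bounds proves the lemma. $\square$

**Lemma 5 (A cheap move exists).** *With $b^*=\min_{\phi'}b(\phi')$, we have $\min_\ell J(\ell)\le\Phi/4+373\,q\,b^*$.*

*Proof.* Let $\phi^*$ attain $b^*$. Put $Y=G\beta_{\phi^*}$, so that $mY=b^*$. Since $|(I-K)v_{\phi^*}|\le\beta_{\phi^*}$, both functions $X_\pm=(Y\pm v_{\phi^*})/2$ are excessive. Define
$$\rho=Y/Z,\qquad g^*=v_{\phi^*}/Z,\qquad D=\sqrt{q\Phi b^*/2}.$$
Then $\rho=X_+/Z+X_-/Z$ and $g^*=X_+/Z-X_-/Z$. In particular, $|g^*|\le\rho$.

Suppose $\rho(s)\le\tau$, and let $\xi$ be either of $X_\pm/Z$. Then $\xi(s)\le\tau$, and so
$$|\xi(s)-\xi(s')|\le|\hat\xi(s)-\hat\xi(s')|+(\xi(s')-\tau)_+.$$
Lemma 3, applied to $X_+$ and $X_-$, gives
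$$\Sigma:=\sum_{s:\,\rho(s)\le\tau}\ \sum_{s'}\omega(s,s')|g^*(s)-g^*(s')|\le2D+b^*.\tag{6}$$

Draw $\theta$ uniformly from $[\tau/2,\tau]$. Give the label $\top$ to the states in $B_\theta=\{\rho>\theta\}$, and the label $\phi^*(s)$ to every other state $s$. These labels are allowed, because $|g^*|\le\rho\le\tau$ off $B_\theta$. We bound the three terms of (2).

*Unary term.* We have
$$e_{\phi^*}(s,a)-\gamma g^*(s)P_{s,a}Z=\big[e_{\phi^*}(s,a)-\gamma P_{s,a}v_{\phi^*}\big]+\gamma P_{s,a}\big(Z\,(g^*-g^*(s))\big).$$
Hence the unary term is at most $b^*+\Sigma$.

*Pairwise term.* Edges with both ends in $B_\theta$ cost nothing. Edges with neither end in $B_\theta$ cost at most $\Sigma$ in total. An edge with exactly one end in $B_\theta$ costs at most $11\tau\,\omega(s,s')$. This last case has probability at most
$$\frac2\tau\,\big|\min\{\rho(s),\tau\}-\min\{\rho(s'),\tau\}\big|.$$
By (4) with $X=Y$, these edges cost at most $22D$ in expectation.

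*Last term.* The excessive function $Y/\theta$ dominates $Z$ on $B_\theta$. Lemma 2(c) gives $2\,mZ_{B_\theta}\le2b^*/\theta\le32qb^*$.

Combining these bounds with (6),
$$\mathbb E J\le b^*+2\Sigma+22D+32qb^*\le26D+35qb^*.$$
The AM–GM inequality gives $26D\le\Phi/4+338qb^*$, which completes the proof. $\square$

## B Proofs of the Propositions

### B.1 Proof of Proposition 1

Take a formula from the PCP theorem with $n$ variables and $M$ clauses, in which every variable occurs. Let clause $j$ involve the variables $i_{j1},i_{j2},i_{j3}$. Exactly one pattern $(x_1,x_2,x_3)\in\{0,1\}^3$ of values for these three slots falsifies it. Its *code* is $f_j=x_1+2x_2+4x_3\in\{0,\dots,7\}$. Fix an integer $N\ge1$, to be chosen at the end. There is one action, which we omit from the notation.

**Target dynamics.** The states form layers $0,\dots,2N$, together with an absorbing sink $\bot$.

- Layer $2t$ consists of the words $w$ of length $t$ over the alphabet $\{0,\dots,7\}\times[n]$.
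- For $t<N$, layer $2t+1$ consists of the *clause states* $(w,z,j)$, where $w$ has length $t$, $z\in\{0,\dots,7\}$ and $j\in[M]$.

From a word $w$ of length less than $N$, the chain moves to $(w,z,j)$ with $z$ and $j$ independent and uniform. From $(w,z,j)$, it appends the letter $(z,i_{j1})$, $(z,i_{j2})$ or $(z,i_{j3})$ to $w$, with probabilities $1/7$, $2/7$ and $4/7$. From layer $2N$ it moves to $\bot$.

The new word records the variable but not the clause. This forces all clauses tested at $(w,z)$ to use the same assignment.

**Initial distribution.** Let $p_k$ be the law of this chain at time $k$ when started from the empty word. It is positive on layer $k$. Put $\mu(\bot)=1/2$ and, for $s$ in layer $k$,
$$\mu(s)=\mu_0\gamma^kp_k(s),\qquad\mu_0=\Big(2\sum_{k'=0}^{2N}\gamma^{k'}\Big)^{-1}\ge\frac1{2H}.$$
Each of the starting layers $0,\dots,k$ contributes exactly $\mu(s)$ to the discounted occupancy of $s$. Therefore
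$$Hd^\pi(s)=(k+1)\mu(s),\qquad\kappa\le\max\{2,(2N+1)/H\}.\tag{7}$$

**Rewards.** We assign a *type* to each state. The sink has its own type, a word has the type of its layer, and a clause state has the type (layer, code). Number the $9N+2$ possible types from $0$. Set
$$\Delta=\frac1{18N+4},\qquad V(s)=\frac H2+\Delta\cdot\mathrm{type}(s),\qquad r=V-\gamma PV.$$
Since $V-H/2\in[0,1/2-\Delta]$, we have $r\in[0,1]$. Moreover, $Q^\pi=V$.

**Source critic.** Let $\sigma=\eta\Delta\gamma^{2N}/(32N^2)$. Give each type a list $I$:

- for words, $I=\{i\in\mathbb Z:|i|\le7N,\ i\bmod8\in\{0,1\}\}$;
- for clause states with code $f$, $I=\{i/7:i\in\mathbb Z,\ |i|\le49N,\ i\not\equiv f\pmod8\}$.

The *block* of a type in layer $k$ is the set $H/2+\Delta\cdot\mathrm{type}+\sigma\gamma^{-k}I$. The block of the sink is $\{V(\bot)\}$. Every block lies within $\Delta/4$ of its center $H/2+\Delta\cdot\mathrm{type}$. The blocks are therefore disjoint and contained in $[0,H]$.

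For each value $y$ in a block, the source has one absorbing state with reward $(1-\gamma)y$, so that $Q_{\rm src}(y)=y$. This source depends only on $\gamma$ and $N$.

Given a mapping $\phi$, put $e=\phi-V$. Call $s$ *stray* if $\phi(s)$ is outside the block of its own type. In that case $|e(s)|\ge\Delta/2$. Otherwise, for $s$ in layer $k$, write $e(s)=\sigma\gamma^{-k}F(s)$ with $F(s)$ in the list of $s$. If the sink is not stray, put $F(\bot)=0$. If neither $s$ nor any of its successors is stray, then (7) shows that $s$ contributes exactly
$$\mu_0\sigma\,(k+1)\,p_k(s)\,|F(s)-PF(s)|\tag{8}$$
to $H\mathcal E$.

**Satisfiable formulas.** Let $x\in\{0,1\}^n$ satisfy every clause. Put $\chi_0=-7$ and $\chi_1=\dots=\chi_7=1$. These multipliers are all congruent to $1$ modulo $8$, and have mean $0$ and mean square $7$. Set $F=0$ at the empty word and at the sink, and define
$$F\big(w\,(z,i)\big)=F(w)+\chi_z\big(x_i-(F(w)\bmod8)\big),\qquad F(w,z,j)=PF(w,z,j).$$
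By induction, $F(w\,(z,i))\equiv x_i\pmod8$, and $|F|\le7t$ on layer $2t$. It follows that $7F(w,z,j)$ is an integer of absolute value at most $49N$, and
$$7F(w,z,j)\equiv x_{i_{j1}}+2x_{i_{j2}}+4x_{i_{j3}}\not\equiv f_j\pmod8.$$
Every value of $F$ thus lies in the correct list, so $F$ defines a mapping with no stray state.

The term (8) vanishes at clause states by definition. It vanishes at words of length less than $N$ because $\chi_z$ has mean zero and $z$ is independent of the variable drawn. The sink also has no error, so only layer $2N$ contributes.

Along the even layers, $F$ is a martingale started at $0$, whose increments have second moment at most $7$. Hence $\mathbb E_{p_{2N}}|F|\le\sqrt{7N}$, and
$$H\delta\le\mu_0\sigma\,(2N+1)\sqrt{7N}.\tag{9}$$

**Formulas far from satisfiable.** We claim that every mapping satisfies
$$H\mathcal E\ge H\delta_1:=\mu_0\sigma\,\eta\,N(N+1)/14.\tag{10}$$
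We may assume $H\mathcal E\le\mu_0\sigma N^2$, since otherwise (10) already holds. Recall that $\mathbb E_\mu|e|\le H\mathcal E$. For every layer $k$, this gives
$$\mu_0\gamma^k\,p_k(\text{stray})\,\frac\Delta2\le\mu_0\sigma N^2,\qquad\text{and so}\qquad p_k(\text{stray})\le\frac\eta{16}.$$

Fix $t<N$ and draw a clause state from $p_{2t+1}$. Each of its transitions has probability at least $1/7$. The probability that it is stray or has a stray successor is therefore at most $(1+7)\eta/16=\eta/2$.

For each $(w,z)$, define an assignment $x^{w,z}$ as follows. Put $x^{w,z}_i=F(w\,(z,i))\bmod8$ if the word $w\,(z,i)$ is not stray, and $x_i^{w,z}=0$ otherwise. Conditional on $(w,z)$, the clause $j$ is uniform. So $x^{w,z}$ falsifies it with probability at least $\eta$.

With probability at least $\eta/2$, then, the clause is falsified and neither the clause state nor its successors are stray. On this event,
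$$7\,PF(w,z,j)\equiv f_j\qquad\text{and}\qquad7F(w,z,j)\not\equiv f_j\pmod8.$$
Thus $|F-PF|\ge1/7$. Summing (8) over the odd layers gives
$$H\mathcal E\ge\mu_0\sigma\sum_{t=0}^{N-1}(2t+2)\frac\eta{14},$$
which is (10).

**The gap.** The ratio of (10) to (9) is at least
$$\frac{\eta\sqrt N}{28\sqrt7}\ge\frac{\eta\sqrt N}{75}.\tag{11}$$
Choose $N=\lfloor(H\kappa_0-1)/2\rfloor$. Since $H\kappa_0\ge3$, we have $N\ge\max\{1,H\kappa_0/5\}$. By (7), $\kappa\le\kappa_0$. The instance can be written down in time $(2M)^{O(N)}$, which is polynomial for fixed $\gamma$ and $\kappa_0$. The proposition follows with $c=\eta/170$.

Finally, suppose $\kappa_0=2$ and $\gamma\ge1/2$. Then $N\le H$ and $\gamma^{2N}\ge1/16$. Hence $\delta_1=\Omega(\Delta\gamma^{2N}/H^2)=\Omega(H^{-3})$. $\square$

### B.2 Proof of Corollary 1

Use the same construction with $N=\lceil\log_2(2M)\rceil^{k}$, where $k=\lceil1/\varepsilon\rceil$. The instance has quasi-polynomial size. Every state in layers $0,\dots,2N$ has probability at least $(56M)^{-N}$ under the law of its layer. Thus
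$$\mu_{\min}\ge\frac{\gamma^{2N}(56M)^{-N}}{2H},\qquad\ln(e/\mu_{\min})=O(N^{1+1/k}).$$
A ratio of $O((\ln(e/\mu_{\min}))^{1/2-\varepsilon})$ is then $O(N^{1/2-\varepsilon/2})$. For large $M$ this is smaller than the gap (11). Running the algorithm and testing whether its error is below $\delta_1$ would decide the gap problem in quasi-polynomial time. $\square$

### B.3 Proof of Proposition 2

**Running time.** Order the labels of each state by position, breaking ties arbitrarily. The label $\top$ is the largest. We check that each term of (2) is submodular on the product of these chains.

- The unary terms are modular.
- The pairwise terms are submodular, because $|x-y|+|x'-y'|\le|x-y'|+|x'-y|$ whenever $x\le x'$ and $y\le y'$.
- We have $B(\ell\vee\ell')=B(\ell)\cup B(\ell')$ and $B(\ell\wedge\ell')=B(\ell)\cap B(\ell')$. The last term is therefore submodular by Lemma 2(a).

Evaluating $J$ requires one linear system, so each round takes polynomial time.

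Every value $\Phi(\phi)$ is obtained from the input by linear systems and one linear program. Its bit length is thus bounded by a polynomial in the input length, uniformly over $\phi$. Each repetition reduces $\Phi$ by a factor of at least $4/3$, so there are polynomially many rounds.

**Approximation ratio.** Lemmas 4 and 5 show that the minimizer in step 3 satisfies
$$\Phi(\phi_\ell)\le\tfrac12\Phi(\phi)+373\,q\,b^*.$$
If the algorithm stops in step 4, then $\Phi(\phi)/4<373qb^*$. If it stops in step 2, then $\Phi(\phi)=0$. In both cases $b(\phi)\le\Phi(\phi)\le1492\,qb^*$.

Step 1 minimizes $b^\circ$, and $b$ and $b^\circ$ depend on disjoint sets of states. By Lemma 1,
$$H\mathcal E(\phi,\psi)\le2\cdot1492\,q\,\min_{\phi'}\big(b(\phi')+b^\circ(\phi')\big)\le5968\,q\,H\delta_\psi\le12000\sqrt L\,H\delta_\psi.$$
To compete with $\delta$, run the algorithm for every $\psi$ and return the pair with the smallest error. $\square$

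### B.4 Proof of Proposition 3

We reduce from 3-colorability of a graph on $[n]$, with $n\ge2$. Let $\mathcal S=\mathcal A=[n]$, and let the transitions, $\pi$ and $\mu$ all be uniform. Then $\kappa=1$. Choose distinct rational rewards $r(s,a)\in(0,1]$, with mean $\bar r$. Then $Q^\pi=r+\gamma H\bar r$.

The source states and source actions are the pairs in $[n]\times\{1,2,3\}$. There is also one extra absorbing state, which has reward $\bar r$ and to which every transition leads. Set $r_{\rm src}((u,i),(v,j))=0$ in two cases:

- $u=v$ and $i\ne j$;
- $uv$ is an edge and $i=j$.

Otherwise set $r_{\rm src}((u,i),(v,j))=r(u,v)$. Every source policy has the Q function $Q_{\rm src}=r_{\rm src}+\gamma H\bar r$.

Since $d^\pi>0$, we have $\mathcal E(\phi,\psi)=0$ exactly when $Q_{\rm src}(\phi,\psi)=Q^\pi$. This is equivalent to $r_{\rm src}(\phi(s),\psi(a))=r(s,a)$ for all $s$ and $a$. The extra state cannot be used, because its row is constant. The target rewards are distinct and positive, so $\phi(s)=(s,i_s)$ and $\psi(a)=(a,j_a)$ for some colors $i_s$ and $j_a$.

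The first zero rule forces $i_s=j_s$, and the second forces this coloring to be proper. Conversely, a proper coloring gives mappings with zero error. Hence $\delta=0$ if and only if the graph is 3-colorable. $\square$
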